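# Exact Controllability and a Rank Condition for Nonlinear Fully Coupled Forward-Backward Stochastic Systems with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a nonlinear fully coupled forward-backward stochastic system with jumps can be steered exactly to a prescribed random terminal state. The state space is a Hilbert space, the coefficients are Lipschitz, and the diffusion and jump coefficients are invertible in a part of the control. If the noise has a Brownian part or infinite jump activity, the set of initial states compatible with an arbitrary terminal constraint contains the interior of its convex hull. Consequently, exact controllability is equivalent to null controllability and to a scalar test (in infinite dimensions, with controls bounded on bounded sets of data). For compound Poisson noise the test is not valid. For autonomous finite-dimensional systems we obtain a nonlinear version of Peng's rank condition. It is always sufficient. It is necessary for odd systems, and for small-time controllability of forward systems whose drift does not involve the noise controls. Without such a restriction, controllability is undecidable. Finally, we prove a normal maximum principle for convex constraints at interior initial states, and exact controllability of a stochastic wave equation with an odd Lipschitz nonlinearity under the geometric control condition.

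## 1. Introduction

An investor who must deliver a claim, or keep terminal wealth above a floor, faces a constraint that has to hold with probability one. If prices can jump, wealth is driven by a Poisson random measure as well as a Brownian motion. If the investor is large or has a recursive utility, the wealth equation is nonlinear and is coupled with a backward stochastic differential equation (BSDE). Before optimizing in such a model, one has to know from which initial states the constraint can be met at all.

The backward approach to state constraints takes the terminal state as the control variable; see El Karoui, Peng, and Quenez [2], Bielecki et al. [3], Ji and Zhou [4], and Ji and Wei [5]. Wei [1] developed it for fully coupled forward-backward systems with jumps, where the terminal constraint is exchanged for a constraint on the initial state. This leaves two questions: when can the new constraint be satisfied, and when are the multipliers of the cost in the maximum principle nonzero? Both are questions of controllability.

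For linear systems, controllability is well understood. Peng [6] proved that exact controllability requires the control to act on the diffusion with full rank, and then characterized it by a Kalman-type rank condition. Extensions and Hautus-type criteria are given by Wang et al. [7], Sun [8], and Lü and Wang [9]. In these works, linearity is what reduces exact controllability to null controllability. Stochastic wave equations are treated by Lü and Zhang [10] and Lü and Wang [11]. For nonlinear stochastic systems, the results known to us are sufficient conditions obtained by perturbing a controllable linear system, as in [12]. The deterministic fixed point method [13] relies on compact embeddings, whose loss in the stochastic setting is stressed in [10].

Here we give necessary and sufficient conditions for nonlinear systems. We assume Lipschitz coefficients, the invertibility condition of [1], and a noise with a Brownian part or infinite jump activity. The main results are the following.

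1. The set of feasible initial states contains the interior of its convex hull, for arbitrary target and control sets (Theorem 7).
2. Exact controllability is equivalent to null controllability and to a scalar test (Theorem 8). In infinite dimensions, controls are required to be bounded on bounded sets of data. No compactness, smallness, or controllability of a linearization is assumed. The condition on the noise is sharp (Example 10).
3. For autonomous finite-dimensional systems, a finite recursion of subspaces gives a sufficient condition for exact controllability (Theorem 14). It is necessary for odd systems, and for small-time controllability of forward systems whose drift does not involve the noise controls. Some restriction is unavoidable, because the general problem is undecidable (Proposition 16). Theorem 17 is a version for odd compact perturbations of controllable groups.

The method is a terminal perturbation of a different kind from that of [1]. We switch from one admissible control to another on an event that is observed almost immediately. The initial state then moves approximately along a segment, however nonlinear the system is. Infinitely many such switches make the approximation exact.

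Several ideas come from earlier work. That an unrestricted martingale part produces convexity is known for viable sets of BSDEs [14] and for BSDEs with weak terminal conditions [15]. The iteration is modelled on the proof of the open mapping theorem. The recursion of subspaces is related to the saturation method of Jurdjevic and Kupka [16] and to Veliov's criterion for constrained linear systems [17]. Theorem 17 is a nonlinear counterpart of the compactness-uniqueness argument of [18, 19].

Section 2 formulates the problem, proves the results above, and derives a normal maximum principle. Section 3 gives an application to semilinear stochastic wave equations.

## 2. Preliminaries

Let $(\Omega,\mathcal F,P)$ carry a $d$-dimensional Brownian motion $B$, with $d\ge0$, and an independent Poisson random measure $\mu$ on $\mathbb R^+\times E$ with compensator $dt\,\lambda(de)$. Here $E=\mathbb R^l\setminus\{0\}$ and $\lambda$ is $\sigma$-finite. Let $\tilde\mu$ be the compensated measure and $\{\mathcal F_t\}$ the augmented natural filtration. Except in Example 10, we assume the following.

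**(H₁)** Either $d\ge1$ or $\lambda(E)=\infty$.

All Hilbert spaces are real and separable. For such a space $V$, put $\mathcal Z(V)=V^d\times L^2(E,\lambda;V)$. For $Z=(z,k)\in\mathcal Z(V)$ we write
$$Z\,dM=z\,dB_t+\int_Ek(e)\,\tilde\mu(dt\,de).$$
Operators on $V$ act on $\mathcal Z(V)$ componentwise. We denote by $\mathcal M^2$ the predictable square integrable processes. The symbol $\|\cdot\|$ is the $L^2$ norm of a random variable or a process. Left limits are understood in stochastic integrands.

**Lemma 1.** *Let $0<\theta<1$ and $\delta_n\downarrow0$. There are events $\Gamma_n\in\mathcal F_{\delta_n}$ with $P(\Gamma_n)=\theta$. They satisfy $\mathbb E[1_{\Gamma_n}\eta]\to\theta\,\mathbb E\eta$ for every integrable $\eta$.*

*Proof.* If $d\ge1$, use a level set of $B^1_{\delta_n}$. Otherwise choose $E_n\subset E$ of finite measure so large that $s_n=-\log(1-\theta)/\lambda(E_n)\le\delta_n$, and take $\Gamma_n=\{\mu((0,s_n]\times E_n)>0\}$. The last assertion holds because $\mathbb E[\eta\mid\mathcal F_{\delta_n}]\to\mathbb E\eta$ in $L^1$, by Blumenthal's law. ∎

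**Lemma 2.** *Let $\mathsf A$ generate a strongly continuous group $S$ on a Hilbert space $H$. Let $f(t,X,Z)$ be predictable and uniformly Lipschitz in $(X,Z)$, with $f(\cdot,0,0)\in\mathcal M^2$. For every $\eta\in L^2(\mathcal F_T;H)$, the equation*
$$dX=[\mathsf AX+f(t,X,Z)]\,dt+Z\,dM,\qquad X(T)=\eta,$$
*has a unique square integrable mild solution. If $(X',Z')$ solves it with terminal value $\eta'$ and an additional drift $\phi\in\mathcal M^2$, then*
$$\sup_t\|X(t)-X'(t)\|+\|Z-Z'\|\le C(\|\eta-\eta'\|+\|\phi\|).\tag{1}$$
*The constant depends only on $S$, the Lipschitz constant, and an upper bound for $T$. Moreover, $X(0)$ is deterministic and*
$$X(0)=S(-t)\,\mathbb EX(t)-\mathbb E\int_0^tS(-s)f(s,X,Z)\,ds.\tag{2}$$

Indeed, $(S(-t)X,S(-t)Z)$ solves an ordinary Lipschitz BSDE with jumps. The standard proof of well-posedness [20, 21] does not depend on the dimension.

### 2.1. Problem Formulation

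Let $H_1\neq\{0\}$, $H_2$, and $U$ be Hilbert spaces, and let $W\subset U$ be a nonempty Borel set. We consider the system
$$\begin{aligned}dx&=[Ax+\bar b(t,x,y,\zeta,\nu,w)]\,dt+\bar\Sigma(t,x,y,\zeta,\nu,w)\,dM,&x(0)&=a,\\ dy&=-\bar g(t,x,y,\zeta,\nu,w)\,dt+\zeta\,dM,&y(T)&=\Phi(x(T)),\end{aligned}\tag{3}$$
where $x\in H_1$, $y\in H_2$, and $\zeta\in\mathcal Z(H_2)$. The coefficient $\bar\Sigma=(\bar\sigma,\bar h)\in\mathcal Z(H_1)$ collects the diffusion and jump coefficients.

The controls are the noise control $\nu=(u,v)\in\mathcal M^2$, with values in $\mathcal Z(H_1)$, and a control $w\in\mathcal W$. Here $\mathcal W$ is the set of $W$-valued processes in $\mathcal M^2$. We assume the following.

**(H₂)** $A$ generates a strongly continuous group on $H_1$. The coefficients $\bar b,\bar\Sigma,\bar g$ are predictable and $\Phi$ is $\mathcal F_T$-measurable. All four are uniformly Lipschitz in their state and control arguments, and square integrable at the origin.

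**(H₃)** For fixed values of the other arguments, $\nu\mapsto\bar\Sigma$ maps $\mathcal Z(H_1)$ onto itself, and $|\bar\Sigma(\nu)-\bar\Sigma(\nu')|\ge c_0|\nu-\nu'|$ for a fixed $c_0>0$.

Assumptions (H₁)–(H₃) remain in force below. Condition (H₃) is the invertibility assumption of [1], whose setting corresponds to Euclidean $H_1,H_2$ and $U=\{0\}$. As in [6], $w$ represents the part of the control that is not needed to produce the martingale term. Forward equations are the case $H_2=\{0\}$.

We say that *$w$ steers $a$ to $\xi$* if, for some $\nu$, system (3) has a square integrable solution with $x(T)=\xi$ a.s. This is the usual notion whenever (3) is uniquely solvable for each control, for instance if $H_2=\{0\}$ or under the monotonicity condition of [1]. We shall not need monotonicity.

**Definition 3.** The system is *exactly controllable* on $[0,T]$ if for every $r$ there is $\rho$ with the following property: whenever $|a|\le r$ and $\xi\in L^2(\mathcal F_T;H_1)$ has $\|\xi\|\le r$, some $w\in\mathcal W$ with $\|w\|\le\rho$ steers $a$ to $\xi$. It is *null controllable* if this holds for $\xi=0$.

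We shall see that the bound on $w$ is automatic when $\dim H_1<\infty$. Let $K=K(\omega)\subset H_1$ be a set with $\mathcal F_T$-measurable graph. It need not be convex or closed.

*Problem I.* Decide for which $a$ the constraint $x(T)\in K$ a.s. can be met, and minimize a cost under this constraint.

**Remark 4.** A condition like (H₃) is needed for exact controllability, by an argument going back to [6]. Drop (H₃), and let $H_2=\{0\}$, $\dim H_1<\infty$, $A=0$, with $\bar\Sigma$ deterministic and independent of $t$. If $\xi=x_0+\int_{T-\epsilon}^TZ_0\,dM$ is reached, then taking conditional variances gives, for $t>T-\epsilon$,
$$\mathbb E\int_t^T|\bar\Sigma-Z_0|^2ds\le(T-t)\,\mathbb E\int_t^T|\bar b|^2ds=o(T-t).$$
Thus $Z_0$ lies a.s. in the closure of the range of $\bar\Sigma(\xi,\cdot,\cdot)$. Letting $\epsilon\to0$, we see that exact controllability forces $\bar\Sigma(x_0,\cdot,\cdot)$ to have dense range in $\mathcal Z(H_1)$ for every $x_0$.

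### 2.2. Backward Formulation

By (H₂) and (H₃), the equation $\bar\Sigma=\pi$ determines $\nu$ as a predictable, uniformly Lipschitz function of $(x,y,\zeta,\pi,w)$, square integrable at the origin. Put
$$H=H_1\times H_2,\qquad X=(x,y),\qquad Z=(\pi,\zeta),\qquad\mathsf A=\operatorname{diag}(A,0).$$
Let $F(t,X,Z,w)$ be $(\bar b,-\bar g)$ with this value of $\nu$ substituted. Then $F$ is uniformly Lipschitz, and every Lipschitz $F$ arises in this way. The solutions of (3) with $x(T)=\xi$ correspond exactly to the solutions of
$$dX=[\mathsf AX+F(t,X,Z,w)]\,dt+Z\,dM,\qquad X(T)=(\xi,\Phi(\xi)),\tag{4}$$
that satisfy $x(0)=a$.

For $\alpha=(\xi,w)$, let $(X^\alpha,Z^\alpha)$ solve (4), and set $\Lambda(\alpha)=x^\alpha(0)$ and $\|\alpha\|^2=\|\xi\|^2+\|w\|^2$. Then $w$ steers $a$ to $\xi$ if and only if $\Lambda(\xi,w)=a$. By (1), there is a constant $L$ such that
$$|\Lambda(\alpha)-\Lambda(\alpha')|\le L\|\alpha-\alpha'\|.\tag{5}$$

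Let $\mathcal A$ be the set of pairs $(\xi,w)$ with $\xi\in L^2(\mathcal F_T;H_1)$, $\xi\in K$ a.s., and $w\in\mathcal W$. Define
$$\mathcal R=\Lambda(\mathcal A),\qquad\mathcal R_\rho=\{\Lambda(\alpha):\alpha\in\mathcal A,\ \|\alpha\|<\rho\}.$$
Problem I takes the following form.

*Problem II.* Describe $\mathcal R$, and minimize the cost over $\alpha\in\mathcal A$ subject to $\Lambda(\alpha)=a$.

### 2.3. Convexity of the Feasible Set

Let $\alpha=(\xi,w)$ and $\beta=(\xi',w')$ belong to $\mathcal A$, and take $\theta,\delta_n,\Gamma_n$ as in Lemma 1. Define $\alpha^n\in\mathcal A$ by
$$\alpha^n=\big(\xi+1_{\Gamma_n}(\xi'-\xi),\ w+1_{\Gamma_n}1_{(\delta_n,T]}(w'-w)\big).\tag{6}$$

**Lemma 5.** *As $n\to\infty$,*
$$X^{\alpha^n}(0)\to(1-\theta)X^\alpha(0)+\theta X^\beta(0),$$
$$\|\alpha^n\|^2\to(1-\theta)\|\alpha\|^2+\theta\|\beta\|^2,\qquad\|\alpha^n-\alpha\|^2\to\theta\|\beta-\alpha\|^2.$$

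*Proof.* The last two limits follow from Lemma 1. Since $\Gamma_n\in\mathcal F_{\delta_n}$, uniqueness gives
$$(X^{\alpha^n},Z^{\alpha^n})=1_{\Gamma_n^c}(X^\alpha,Z^\alpha)+1_{\Gamma_n}(X^\beta,Z^\beta)\quad\text{on }[\delta_n,T].\tag{7}$$
By (1), the drift $F$ along these solutions is bounded in $\mathcal M^2$. Hence (2) and the Cauchy–Schwarz inequality give
$$X^{\alpha^n}(0)=S(-\delta_n)\,\mathbb E\big[1_{\Gamma_n^c}X^\alpha(\delta_n)+1_{\Gamma_n}X^\beta(\delta_n)\big]+O(\sqrt{\delta_n}).$$
Finally, $X^\alpha(\delta_n)$ and $X^\beta(\delta_n)$ converge in $L^2$ to the constants $X^\alpha(0)$ and $X^\beta(0)$. ∎

The next lemma removes the error that remains.

**Lemma 6.** *Suppose that the closed ball with centre $a$ and radius $r>0$ lies in $\overline{\mathcal R_\rho}$. Then there is $\tilde\alpha\in\mathcal A$ with $\|\tilde\alpha\|<\rho$ and $\Lambda(\tilde\alpha)=a$.*

*Proof.* Start from any $\alpha_0\in\mathcal A$ with $\|\alpha_0\|<\rho$. Given $\alpha_j$ with $\|\alpha_j\|<\rho$, let $\varepsilon_j=|\Lambda(\alpha_j)-a|$, and stop if $\varepsilon_j=0$. Otherwise set
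$$b_j=a-r\,\frac{\Lambda(\alpha_j)-a}{\varepsilon_j},\qquad\theta_j=\frac{\varepsilon_j}{\varepsilon_j+r},$$
so that $(1-\theta_j)\Lambda(\alpha_j)+\theta_jb_j=a$.

Choose $\beta_j\in\mathcal A$ with $\|\beta_j\|<\rho$ and $|\Lambda(\beta_j)-b_j|<r/2$. Let $\alpha_{j+1}$ be given by (6) for $\alpha_j,\beta_j,\theta_j$. By Lemma 5, for every sufficiently large $n$,
$$\varepsilon_{j+1}\le\frac{\varepsilon_j}2,\qquad\|\alpha_{j+1}-\alpha_j\|^2\le4\rho^2\theta_j,\qquad\rho^2-\|\alpha_{j+1}\|^2\ge(1-\theta_j)(\rho^2-\|\alpha_j\|^2).$$
It follows that
$$\theta_j\le2^{-j}\varepsilon_0/r.\tag{8}$$

Therefore $\alpha_j$ converges in $L^2$ to some $\tilde\alpha$. We have $\Lambda(\tilde\alpha)=a$ by (5), and $\|\tilde\alpha\|<\rho$ because $\prod(1-\theta_j)>0$. Moreover, $\alpha_{j+1}=\alpha_j$ outside an event of probability $\theta_j$. By the Borel–Cantelli lemma the sequence is almost surely eventually constant. So $\tilde\alpha$ satisfies the constraints given by $K$ and $W$. ∎

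**Theorem 7.** *For every $\rho$, the set $\overline{\mathcal R_\rho}$ is convex and its interior is contained in $\mathcal R_\rho$. Every interior point of the convex hull of $\mathcal R$ is an interior point of some $\mathcal R_\rho$.*

*Proof.* The first sentence follows from Lemmas 5 and 6. Suppose that an open ball $B(a,r)$ lies in the convex hull of $\mathcal R$. It is covered by the increasing closed convex sets $\overline{\mathcal R_j}$, $j\in\mathbb N$. By Baire's theorem, one of them contains a ball $B(a',r')\subset B(a,r)$. Increase $j$ so that it also contains $2a-a'$. Taking midpoints, we find that it contains $B(a,r'/2)$. This ball therefore lies in $\mathcal R_j$. ∎

### 2.4. Controllability Criterion

Define the nondecreasing function
$$\kappa(\rho)=\inf_{p\in H_1,\,|p|=1}\ \sup\{\langle p,\Lambda(0,w)\rangle:w\in\mathcal W,\ \|w\|<\rho\}.$$
For a linear system, $\kappa(\rho)/\rho$ is the observability constant of the adjoint equation. In general, $\kappa$ measures how far the initial state can be moved in one direction at a time, with no condition on the other directions.

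**Theorem 8.** *Assume (H₁)–(H₃). If $|a|+L\|\xi\|<\kappa(\rho)$, then some $w\in\mathcal W$ with $\|w\|<\rho$ steers $a$ to $\xi$. The following statements are equivalent.*

*(i) The system is exactly controllable on $[0,T]$.*

*(ii) The system is null controllable on $[0,T]$.*

*(iii) There is a function $\epsilon(r)=o(r)$, as $r\to\infty$, such that for each $r$ all states with $|a|\le r$ can be steered into $\{\|\xi\|\le\epsilon(r)\}$ by controls from a bounded subset of $\mathcal W$.*

*(iv) $\kappa(\rho)\to\infty$ as $\rho\to\infty$.*

*If $\dim H_1<\infty$, the bounds on $w$ may be omitted from (i)–(iii), and all the statements are equivalent to*

*(v) $\sup_{w\in\mathcal W}\langle p,\Lambda(0,w)\rangle=\infty$ for every $p\in H_1\setminus\{0\}$.*

*Proof.* Apply Theorem 7 with $K(\omega)=\{\xi(\omega)\}$ and with $(\rho^2+\|\xi\|^2)^{1/2}$ in place of $\rho$. It shows that the set $\{\Lambda(\xi,w):\|w\|<\rho\}$ has convex closure and contains the interior of that closure. By (5), its support function is at least $\kappa(\rho)-L\|\xi\|$ on the unit sphere. By the Hahn–Banach theorem, the closure contains the open ball of this radius about the origin. This proves the first assertion, and with it (iv)⇒(i).

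The implications (i)⇒(ii)⇒(iii) are immediate. If $w$ steers $rp$ to $\xi$, where $|p|=1$ and $\|\xi\|\le\epsilon(r)$, then (5) gives
$$\langle p,\Lambda(0,w)\rangle\ge r-L\epsilon(r).$$
So (iii) implies (iv), and (iii) without a bound on $w$ implies (v).

Finally, assume (v) and $\dim H_1<\infty$. For any $c$, the sets of unit vectors $p$ at which the supremum in the definition of $\kappa(\rho)$ exceeds $c$ are open, increase with $\rho$, and cover the sphere. Compactness gives (iv). ∎

In particular, approximate controllability implies exact controllability when $\dim H_1<\infty$.

**Corollary 9.** *(a) Exact controllability does not depend on $\Phi$. It is unaffected by adding to $F$ any bounded, predictable, Lipschitz term, whatever its Lipschitz constant.*

*(b) Let $W=U$ and $F=F_0+F_1$, where $F_0$ is linear and uniformly bounded, and gives a null controllable system. Suppose that for each $\epsilon>0$ there is a constant $C_\epsilon$ with $|F_1|\le\epsilon(|X|+|Z|+|w|)+C_\epsilon$. Then the system is exactly controllable.*

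*(c) Let $F$ be deterministic. If $\dot X=\mathsf AX+F(t,X,0,w)$, $X(T)=0$, can attain every $x(0)$ with controls bounded on bounded sets, then the stochastic system is exactly controllable.*

*Proof.* By (1), the changes in (a) alter $\Lambda(0,w)$ by an amount bounded uniformly in $w$, so they preserve (iv). We may therefore take $\Phi=0$.

In (b), the linear system has $\kappa(\rho)=c\rho$ with $c>0$. Apply (1) with $\phi=-F_1$ evaluated along the linear solution. The two maps $\Lambda(0,\cdot)$ then differ by at most $C\epsilon\|w\|+C'_\epsilon$, with $C$ independent of $\epsilon$. Hence (iv) holds.

In (c), deterministic controls give (ii). ∎

**Example 10.** Assumption (H₁) is sharp. Let $H_1=\mathbb R^2\times\mathbb R$, $H_2=\{0\}$, $A=0$, $W=\mathbb R$, and $T=3$. Put
$$g(s)=s\big(\cos\log(1+s^2),\ \sin\log(1+s^2)\big),\qquad F_0(t,x,w)=\big(1_{(1,2]}(t)g(x_2),\ 1_{(1,2]^c}(t)w\big).$$
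The function $g$ is Lipschitz. The ordinary differential equation $\dot x=F_0$ can be steered to zero exactly from the surface $(-g(\mathbb R))\times\mathbb R$. The convex hull of this surface is $\mathbb R^3$. Thus (v) holds, and under (H₁) the system with $F=F_0$ is exactly controllable.

Now let $d=0$ and $\lambda(E)<\infty$, and take the Lipschitz drift $F=F_0+\int_Ek(e)\lambda(de)$. Deterministic controls again give (v). However, the equation now reads
$$dx=F_0\,dt+\int_Ek(e)\,\mu(dt\,de).$$
With positive probability no jump occurs, and then $\dot x=F_0$. So no point off the surface can be steered to zero. Theorem 7 and the implication (v)⇒(ii) therefore fail for every noise that violates (H₁).

### 2.5. Rank Condition

In this subsection we add the following assumption.

**(H₄)** $F$ is deterministic and does not depend on $t$.

We call the system *odd* if $W=-W$ and $F(-X,-Z,-w)=-F(X,Z,w)$. By Corollary 9 we may take $\Phi=0$.

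Let $X^w_\tau$ solve (4) on $[0,\tau]$ with $X(\tau)=0$. Let $\mathcal C(\tau)\subset H$ be the closure of $\{X_\tau^w(0):w\in\mathcal W\}$. It is convex by Lemma 5. Put
$$\chi_\tau(p)=\sup_{X\in\mathcal C(\tau)}\langle p,X\rangle,\qquad\mathcal B(\tau)=\{p\in H:\chi_\tau(p)<\infty\}.$$
The set $\mathcal B(\tau)$ is a convex cone. Condition (v) says that $\mathcal B(T)\cap(H_1\times\{0\})=\{0\}$.

**Definition 11.** A finite-dimensional subspace $N\subset D(\mathsf A^*)$ is an *obstruction* if it is spanned by vectors $p$ such that
$$\inf\{\langle\mathsf A^*p,X\rangle+\langle p,F(X,Z,w)\rangle:X\in N^\perp,\ Z\in\mathcal Z(N^\perp),\ w\in W\}>-\infty.\tag{9}$$

**Lemma 12.** *If $0<T_0<T$ and $\mathcal B(T_0)$ spans a finite-dimensional space, then $\mathcal B(T)$ is contained in an obstruction.*

*Proof.* Subtracting a constant from $F$ changes neither $\mathcal B(\tau)$ nor the obstructions. So we may assume $F(0,0,w_0)=0$ for some $w_0\in W$. Extending controls by $w_0$ then shows that $\mathcal C(\tau)$ increases with $\tau$.

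*Step 1: concatenation.* Suppose that $\eta\in L^2(\mathcal F_s;H)$ takes values in $\mathcal C(\tau)$, and that $X$ solves (4) on $[0,s]$ with $X(s)=\eta$ and some control. We claim that
$$X(0)\in\mathcal C(\tau+s).\tag{10}$$
By (1), it suffices to treat $\eta$ with finitely many values $X_\tau^{w_i}(0)$. On the event where $\eta$ takes the $i$th value, continue after time $s$ with $w_i$, built from the increments of the noise after $s$. By (H₄), the solution with zero terminal value at time $\tau+s$ equals $\eta$ at time $s$. This proves (10).

*Step 2: choice of a subspace and a maximizer.* For $\tau\ge T_0$, the spans of $\mathcal B(\tau)$ are finite dimensional and decreasing. Hence they equal a fixed space $N$ on some interval $[\tau_1,\tau_2]\subset(T_0,T)$ with $\tau_1<\tau_2$. We have $\mathcal B(T)\subset N$, and may assume $N\ne\{0\}$.

Put $V=N^\perp$. A closed convex set is the intersection of the half-spaces that contain it, so $\mathcal C(\tau)+V=\mathcal C(\tau)$ for $\tau\in[\tau_1,\tau_2]$. Since $D(\mathsf A)$ is dense, $V$ has a finite-dimensional complement $N'\subset D(\mathsf A)$. Consequently,
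$$D(\mathsf A)=(V\cap D(\mathsf A))\oplus N',$$
and $V\cap D(\mathsf A)$ is dense in $V$.

Let $p$ be interior to $\mathcal B(\tau_2)$ relative to $N$. Such vectors span $N$, so it is enough to prove that $p\in D(\mathsf A^*)$ and that (9) holds.

The function $\tau\mapsto\chi_\tau(p)$ is finite and nondecreasing on $[\tau_1,\tau_2]$. Fix $\tau\in(\tau_1,\tau_2)$ at which it has a finite derivative $c$. Since $p$ is also interior to $\mathcal B(\tau)$, the superlevel sets of $\langle p,\cdot\rangle$ in $\mathcal C(\tau)\cap N$ are bounded. Thus $\chi_\tau(p)$ is attained. It is attained on a whole affine space $X_*+V\subset\mathcal C(\tau)$, and we may choose $X_*\in N'$.

*Step 3: differentiation.* Fix $X_0\in X_*+(V\cap D(\mathsf A))$, $Z_0\in\mathcal Z(V)$, and a constant control $w\in W$. Let $(X^s,Z^s)$ solve (4) on $[0,s]$ with terminal value
$$\eta=X_0+\int_0^sZ_0\,dM\in X_*+V.$$
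Write $f(t)=S(-t)F(X^s(t),Z^s(t),w)$. Comparing martingale parts in the equation for $S(-t)X^s$ gives
$$\mathbb E\int_0^s|S(-t)Z^s(t)-S(-s)Z_0|^2dt\le s\,\mathbb E\int_0^s|f|^2dt.\tag{11}$$

By (1), both $\sup_t\|X^s(t)\|$ and $\mathbb E\int_0^s|f|^2dt$ stay bounded as $s\to0$. Then (11) gives $\mathbb E\int_0^s|Z^s|^2dt=O(s)$, and hence $\mathbb E\int_0^s|f|^2dt=O(s)$. So the left side of (11) is $O(s^2)$. Moreover,
$$X^s(t)=S(t)\,\mathbb E\Big[S(-s)\eta-\int_t^sf\,dr\,\Big|\,\mathcal F_t\Big]$$
tends to $X_0$ in $L^2$, uniformly in $t\le s$. By the strong continuity of $S$,
$$\frac1s\,\mathbb E\int_0^s\big(|X^s-X_0|^2+|Z^s-Z_0|^2\big)dt\to0.$$

Formula (2) now yields
$$X^s(0)=X_0-s\,[\mathsf AX_0+F(X_0,Z_0,w)]+o(s).$$
On the other hand, (10) gives
$$\langle p,X^s(0)\rangle\le\chi_{\tau+s}(p)=\langle p,X_0\rangle+cs+o(s).$$
Therefore $\langle p,\mathsf AX_0+F(X_0,Z_0,w)\rangle\ge-c$.

The constant $c$ and the point $X_*$ do not depend on $X_0,Z_0,w$. Since $F$ is Lipschitz, we obtain
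$$\langle p,\mathsf AX+F(X,Z,w)\rangle\ge-C,\qquad X\in V\cap D(\mathsf A),\ Z\in\mathcal Z(V),\ w\in W.$$
Take $Z=0$ and $w=w_0$, replace $X$ by $\pm rX$, and let $r\to\infty$. This gives $|\langle p,\mathsf AX\rangle|\le C|X|$ on $V\cap D(\mathsf A)$, and hence on $D(\mathsf A)$ with a larger constant. Thus $p\in D(\mathsf A^*)$, and (9) follows by density. ∎

**Lemma 13.** *Let $N$ be an obstruction.*

*(a) If the system is odd, then $N\subset\mathcal B(T)$ for every $T>0$.*

*(b) If $F$ does not depend on $Z$ and $N\neq\{0\}$, then $\mathcal B(T)\ne\{0\}$ for all small $T$.*

*Proof.* Let $p_1,\dots,p_k$ be a basis of $N$ satisfying (9), and let $P_N$ be the orthogonal projection onto $N$. Along $X=X_T^w$, the processes $\eta_i=\langle p_i,X\rangle$ satisfy
$$d\eta_i=\phi_i\,dt+\langle p_i,Z\rangle\,dM,\qquad\eta_i(T)=0,\qquad\phi_i=\langle\mathsf A^*p_i,X\rangle+\langle p_i,F\rangle.$$
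Compare $(X,Z)$ with its projection onto $N^\perp\times\mathcal Z(N^\perp)$. By (9) and the Lipschitz property,
$$\phi_i\ge-C(1+|P_NX|+|P_NZ|),$$
with $C$ independent of $w$ and $T$.

(a) By oddness, the bound is two-sided. Itô's formula for $|P_NX|^2$ and Gronwall's inequality then bound $|P_NX(0)|$ independently of $w$.

(b) The term $|P_NZ|$ is now absent. After enlarging $C$, write $\phi_i=\psi_i-C(1+\sum_j|\eta_j|)$ with $\psi_i\ge0$. Put
$$I=\mathbb E\int_0^T\sum_i\psi_i\,dt,\qquad I'=\sup_t\mathbb E\sum_i|\eta_i(t)|,$$
and suppose that $kCT\le1/2$. From $\eta_i(t)=-\mathbb E[\int_t^T\phi_i\,ds\mid\mathcal F_t]$ we get $I'\le I+(1+I')/2$, that is, $1+I'\le2(1+I)$. Hence
$$\sum_i\eta_i(0)\le-I+\tfrac12(1+I')\le1.$$
So the nonzero vector $\sum_ip_i$ belongs to $\mathcal B(T)$. ∎

Now let $\dim H<\infty$, and absorb $\mathsf A$ into $F$. For a nonempty closed convex set $\mathcal C$, let $\operatorname{lin}\mathcal C$ be the largest subspace $V$ with $\mathcal C+V=\mathcal C$. Define
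$$V_0=\{0\},\qquad V_{j+1}=\operatorname{lin}\,\overline{\operatorname{co}}\,\big(V_j+F(V_j\times\mathcal Z(V_j)\times W)\big).\tag{12}$$
These subspaces increase, and they reach their limit $V_*$ in at most $\dim H$ steps. Let $\Pi(x,y)=x$. The *rank condition* is
$$\Pi V_*=H_1.\tag{13}$$

**Theorem 14.** *Assume (H₁)–(H₄), with $\dim H<\infty$.*

*(a) If (13) holds, the system is exactly controllable on $[0,T]$ for every $T>0$.*

*(b) An odd system is exactly controllable on a given interval $[0,T]$ if and only if (13) holds.*

*(c) If $H_2=\{0\}$ and $F$ does not depend on $Z$, the system is exactly controllable for every $T>0$ if and only if (13) holds.*

*Proof.* The space $(\operatorname{lin}\mathcal C)^\perp$ is spanned by the linear functionals that are bounded below on $\mathcal C$. Thus $V_{j+1}^\perp$ is spanned by the vectors $p\in V_j^\perp$ for which $\langle p,F\rangle$ is bounded below on $V_j\times\mathcal Z(V_j)\times W$. In particular, $V_*^\perp$ is an obstruction.

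If an obstruction $N$ lies in $V_j^\perp$, then $V_j\subset N^\perp$, and (9) gives $N\subset V_{j+1}^\perp$. By induction, $V_*^\perp$ contains every obstruction. Lemma 12, with $T_0=T/2$, now gives $\mathcal B(T)\subset V_*^\perp$.

Condition (13) means that $V_*^\perp\cap(H_1\times\{0\})=\{0\}$. It therefore implies condition (v) of Theorem 8, which proves (a). The converse statements in (b) and (c) follow from Lemma 13 with $N=V_*^\perp$. ∎

**Remark 15.** Let $F=A_0X+\sum_iA_iz_i+Dw$ and $W=U$. Then (12) becomes
$$V_{j+1}=V_j+A_0V_j+\sum_iA_iV_j+\operatorname{Im}D,$$
and for $H_2=\{0\}$ condition (13) is Peng's rank condition [6].

In general, (12) involves no derivatives and depends only on the behaviour of $F$ at infinity. For example, take $W=\mathbb R$ and $F=(w,f_1(x_1),\dots,f_{n-1}(x_{n-1}))$ on $\mathbb R^n$. Then (13) holds if and only if every $f_i$ is unbounded above and below. The $f_i$ may be constant on large intervals, where the linearized system is not controllable.

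With jumps, no computable criterion can cover all systems.

**Proposition 16.** *No algorithm decides exact controllability for the linear systems satisfying (H₁)–(H₄) that have integer coefficients, $H_1=\mathbb R$, $\dim H_2<\infty$, $d=1$, finitely many marks, and $W=[0,\infty)$.*

*Proof.* We use the following classical consequence of Post's correspondence problem [22, Section II.12]. Given integer square matrices $R_1,\dots,R_s$ and integer vectors $b,c$, it is undecidable whether $b^\top R_{e_1}\cdots R_{e_j}c<0$ for some nonempty word $e_1\dots e_j$.

Given such data, let $\lambda$ be the counting measure on $\{1,\dots,s\}$. For $Z=(z,k)$ put
$$\hat R_e=\begin{pmatrix}0&b^\top R_e\\0&R_e\end{pmatrix},\qquad\hat c=\begin{pmatrix}1\\c\end{pmatrix},\qquad F=\sum_e(I-\hat R_e)(X+k(e))+w\hat c.$$
Let $m(t)$ start at $p$, stay constant between jumps, and be multiplied by $\hat R_e^\top$ at each jump with mark $e$. Itô's formula gives
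$$\langle p,X^w_T(0)\rangle=-\mathbb E\int_0^T\langle m(t),\hat c\rangle\,w(t)\,dt.$$

At any $t>0$, every word has positive probability of being the sequence of marks observed so far. Hence $p\notin\mathcal B(T)$ if and only if $p^\top\hat R_{e_1}\cdots\hat R_{e_j}\hat c<0$ for some word, possibly empty. For $p=(-1,0)$, the empty word has this property. For $p=(1,0)$, the condition is the undecidable property above. Theorem 8(v) completes the proof. ∎

These systems have $V_*=\{0\}$, although some of them are controllable. So (13) is not necessary in general.

We next return to infinite dimensions.

**Theorem 17.** *Assume (H₁)–(H₄), with $H_2=\{0\}$ and $W=U$, and let the system be odd. Suppose that there are a bounded operator $D:U\to H$ and a compact operator $Q$ on $H$ such that*
$$|\langle p,F(X,Z,w)-Dw\rangle|\le|Qp|\,(|X|+|Z|+|w|)\tag{14}$$
*for all $p,X,Z,w$. Suppose also that $\dot x=Ax+Dw$ is exactly controllable in time $T_0$. Then, for $T>T_0$, the stochastic system is exactly controllable if and only if $\{0\}$ is the only obstruction.*

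*Proof.* Necessity follows from Lemma 13(a). For sufficiency, note that linear controllability gives
$$\int_0^{T_0}|D^*S(-t)^*p|^2dt\ge c^2|p|^2$$
with $c>0$. Put $q(p)^2=\int_0^T|QS(-t)^*p|^2dt$. By dominated convergence, $q(p_j)\to0$ whenever $p_j\to0$ weakly.

For $\tau\in[T_0,T]$, take $w$ to be the negative multiple of $D^*S(-t)^*p$ with norm $r$ on $[0,\tau]$. Since $F(0,0,0)=0$, formulas (1), (2), and (14) give
$$\langle p,X_\tau^w(0)\rangle\ge r\,\big(c|p|-Cq(p)\big).\tag{15}$$
By oddness, $\mathcal B(T_0)$ is a subspace. By (15), we have $c|p|\le Cq(p)$ on it. It therefore contains no infinite orthonormal sequence, and so it is finite dimensional. Lemma 12 gives $\mathcal B(T)=\{0\}$.

Suppose that $\kappa$ were bounded above. There would be unit vectors $p_j$ and a constant $C'$ with $\langle p_j,X_T^w(0)\rangle\le C'$ for all $\|w\|<j$. Every weak limit point of $(p_j)$ lies in $\mathcal B(T)$, so $p_j\to0$ weakly. This contradicts (15) with $r=j/2$. Theorem 8 now applies. ∎

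### 2.6. Maximum Principle

We no longer assume (H₄). In the backward variables, the cost is
$$J(\alpha)=\mathbb E\Big[\int_0^Tl(t,X,Z,w)\,dt+\psi(\xi)\Big]+\gamma(y(0)).$$

**(H₅)** The functions $l,\psi,\gamma$ are deterministic, Borel, and bounded at the origin. On each ball of radius $R$, they are Lipschitz in the state and control arguments with constant $C(1+R)$.

**Theorem 18.** *Assume (H₁)–(H₃) and (H₅). Let $\alpha^*=(\xi^*,w^*)$ be optimal for Problem II. Suppose that $a$ is interior to the convex hull of $\mathcal R$, as is always the case for an exactly controllable system. Then there is $C$ such that*
$$J(\alpha^*)\le J(\alpha)+C|\Lambda(\alpha)-a|\qquad\text{for }\alpha\in\mathcal A,\ \|\alpha-\alpha^*\|<1.\tag{16}$$

*Suppose in addition that $K$ and $W$ are convex and that $F,\Phi,l,\psi,\gamma$ are Gâteaux differentiable. Then there is $h_0\in H_1$ such that the solution $m=(m_1,m_2)$ of*
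$$dm=[-\mathsf A^*m-F_X^*m+l_X]\,dt+[-F_Z^*m+l_Z]\,dM,\qquad m(0)=(h_0,\gamma_y),$$
*satisfies, for every $(\xi,w)\in\mathcal A$,*
$$\begin{aligned}\langle m_1(T)+\Phi_x^*m_2(T)+\psi_x,\ \xi-\xi^*\rangle&\ge0\quad\text{a.s.},\\ \langle l_w-F_w^*m,\ w-w^*\rangle&\ge0\quad dt\otimes P\text{-a.e.}\end{aligned}\tag{17}$$
*The derivatives are evaluated along the optimal solution, and a star on an operator denotes its adjoint.*

*Proof.* By Theorem 7, there are $r>0$ and $\rho>\|\alpha^*\|+1$ such that the closed ball with centre $a$ and radius $r$ lies in $\mathcal R_\rho$. We claim that for $\|\alpha\|,\|\beta\|<\rho$, the controls (6) satisfy
$$\limsup_nJ(\alpha^n)\le J(\alpha)+C_\rho\theta.\tag{18}$$
For $\psi$ and for the running cost on $(\delta_n,T]$, this follows from (7) and Lemma 1. For $\gamma$, it follows from Lemma 5. By (1) and the quadratic growth of $l$, the running cost on $[0,\delta_n]$ is at most $o(1)+C\|\alpha^n-\alpha\|^2$ in absolute value. Lemma 5 then gives (18).

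Run the construction of Lemma 6 from $\alpha_0=\alpha$. At each step, take $n$ so large that also
$$J(\alpha_{j+1})\le J(\alpha_j)+(C_\rho+1)\theta_j.$$
By (8) and the continuity of $J$, the limit $\tilde\alpha$ is feasible and satisfies
$$J(\tilde\alpha)\le J(\alpha)+2(C_\rho+1)|\Lambda(\alpha)-a|/r.$$
This proves (16).

Under the additional assumptions, let $\hat\alpha=(\hat\xi,\hat w)\in\mathcal A-\alpha^*$. Let $(\hat X,\hat Z)$ solve the linearization of (4) in this direction. By dominated convergence, $(X^{\alpha^*},Z^{\alpha^*})+\epsilon(\hat X,\hat Z)$ solves (4) for $\alpha^*+\epsilon\hat\alpha$ up to errors that are $o(\epsilon)$ in $L^2$. By (1), the maps $\Lambda$ and $J$ therefore have directional derivatives $\hat x(0)$ and $J'(\hat\alpha)$, both linear in $\hat\alpha$.

By (16), the convex set of pairs $(\hat x(0),J'(\hat\alpha))$ is disjoint from the open convex cone $\{(x,s):s<-C|x|\}$. Any separating functional has a nonzero last component, since this cone projects onto $H_1$. After normalization, we obtain $h_0$ with
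$$J'(\hat\alpha)+\langle h_0,\hat x(0)\rangle\ge0\qquad\text{for all }\hat\alpha\in\mathcal A-\alpha^*.$$
Itô's formula for $\langle S(t)^*m,S(-t)\hat X\rangle$ identifies the left side with
$$\mathbb E\langle m_1(T)+\Phi_x^*m_2(T)+\psi_x,\hat\xi\rangle+\mathbb E\int_0^T\langle l_w-F_w^*m,\hat w\rangle\,dt.$$
Restricting $\hat\xi$ to events and $\hat w$ to predictable sets gives (17). ∎

Thus, at interior initial states, the three cost multipliers in [1, Theorem 7] can all be taken equal to one. No condition on the linearized system is needed, even in infinite dimensions.

## 3. Application: Semilinear Stochastic Wave Equations with Jumps

Let $\mathcal O$ be a bounded, connected, smooth Euclidean domain, and let $\mathcal O_0\subset\mathcal O$ be open and nonempty. Take $H=H_0^1(\mathcal O)\times L^2(\mathcal O)$ with the energy norm, and $W=U=L^2(\mathcal O)$. We consider
$$\begin{aligned}dx_1&=x_2\,dt+[\sigma_1(t,x)+\nu_1]\,dM,\\ dx_2&=[\Delta x_1+f(x_1)+b(t,x)+1_{\mathcal O_0}w]\,dt+[\sigma_2(t,x)+\nu_2]\,dM.\end{aligned}\tag{19}$$

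The map $(\sigma_1,\sigma_2):H\to\mathcal Z(H)$ is predictable, uniformly Lipschitz, and square integrable at the origin. The map $b:H\to L^2(\mathcal O)$ is predictable, bounded, and uniformly Lipschitz. It need not be compact; for example, $b=\sin x_2+\arctan|\nabla x_1|$ is allowed.

The use of noise controls in both equations and on all of $\mathcal O$ follows Lü and Zhang [10]. They show, in their linear model, that these controls cannot be omitted or localized.

**Theorem 19.** *Assume (H₁), and let $f:\mathbb R\to\mathbb R$ be odd and globally Lipschitz. Suppose that the deterministic linear wave equation is exactly controllable from $\mathcal O_0$ in time $T_0$, as it is under the geometric control condition of [18]. Then (19) is exactly controllable on $[0,T]$ for every $T>T_0$.*

*Proof.* By Corollary 9(a), we may take $b=0$. Then
$$A(x_1,x_2)=(x_2,\Delta x_1),\qquad F=(0,f(x_1)+1_{\mathcal O_0}w).$$
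We have $A^*=-A$, with domain $(H^2\cap H_0^1)\times H_0^1$. Since
$$\Big|\int p_2f(x_1)\Big|\le\operatorname{Lip}(f)\,\|p_2\|_{H^{-1}}\|x_1\|_{H_0^1},$$
condition (14) holds with $Dw=(0,1_{\mathcal O_0}w)$ and $Qp=\operatorname{Lip}(f)\,(0,(-\Delta)^{-1/2}p_2)$. By Theorem 17, it remains to show that every obstruction $N$ is zero.

By oddness, the expression in (9) is bounded on both sides for every $p\in N$. Varying $w$ gives $p_2=0$ on $\mathcal O_0$. The Lipschitz property gives
$$\Big|\langle A^*p,X\rangle+\int p_2f(x_1)\Big|\le C(1+|P_NX|),\qquad X\in H.\tag{20}$$

*Step 1: if some $p\in N$ has $p_2\ne0$, then $f(s)-cs$ is bounded for some $c$.* Take $X=(\phi,0)$ in (20). Since $N\subset D(A)$, there are $\varphi_1,\dots,\varphi_k\in L^2(\mathcal O)$ such that $|P_NX|\le C\sum_i|\int\phi\varphi_i|$. So (20) bounds the linear functional $\phi\mapsto\langle A^*p,(\phi,0)\rangle$ by $C(1+\|\phi\|_{L^2})$. This functional therefore equals $\int\phi\varphi_0$ for some $\varphi_0\in L^2(\mathcal O)$. By density,
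$$\Big|\int\big(\phi\varphi_0+p_2f(\phi)\big)\Big|\le C\Big(1+\sum_{i=1}^k\Big|\int\phi\varphi_i\Big|\Big),\qquad\phi\in L^2(\mathcal O).$$

Choose a measurable set $G$ with $\int_Gp_2\ne0$. By Lyapunov's convexity theorem, $G$ can be split into sets $G_1,G_2,G_3$, each carrying one third of the integral over $G$ of each of $p_2,\varphi_0,\dots,\varphi_k$. Insert
$$\phi=s1_{G_1}+s'1_{G_2}-(s+s')1_{G_3}.$$
All the linear terms vanish, and we obtain
$$\sup_{s,s'}|f(s)+f(s')-f(s+s')|<\infty.$$
By Hyers' theorem [23], the limit $\lim_j2^{-j}f(2^js)$ exists, is additive, and stays at bounded distance from $f$. It is Lipschitz, so it has the form $cs$.

*Step 2: reduction to an eigenfunction.* Take $c$ from Step 1, or $c=0$ if $p_2=0$ for all $p\in N$. In either case, for each $p\in N$, the linear functional $\langle A^*p,X\rangle+c\int p_2x_1$ is bounded on $N^\perp$. It therefore vanishes there. This says that $N$ is invariant under
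$$A_c^*p=\big(-p_2+c(-\Delta)^{-1}p_2,\ -\Delta p_1\big).$$

In particular, $p_2\in H^2\cap H_0^1$. The second component of $(A_c^*)^2p$ is $\Delta p_2+cp_2$. So the finite-dimensional space $N_2=\{p_2:p\in N\}$ is invariant under the Dirichlet Laplacian.

If $N_2$ were nonzero, it would contain an eigenfunction vanishing on $\mathcal O_0$. This is impossible, because eigenfunctions are analytic in $\mathcal O$. Hence $N_2=\{0\}$. Finally, $-\Delta p_1\in N_2$ gives $p_1=0$, and so $N=\{0\}$. ∎

The proof uses unique continuation only for eigenfunctions of the Laplacian. It needs no Carleman estimate for random or time-dependent potentials. We do not treat general Lipschitz nonlinearities $f$ that are not odd.
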